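# Monte Carlo Value Iteration with Averaged Backups

Claude

*Autonomous unpublished manuscript*

## Abstract

Long horizons make simulation-based POMDP planning expensive, because the sampling errors of successive backups add up. For Macro-MCVI with $N$ samples per backup, the known bound on this error has order $(1-\gamma)^{-2}N^{-1/2}$. This paper changes how a backup selects its new node. Once the number of sweeps reaches the horizon, the bound drops to $(1-\gamma)^{-3/2}N^{-1/2}$, up to logarithms, with no additional simulations or nodes. Given samplers for a finite belief set $B$ that is closed under the belief update, the algorithm reaches normalized error $\epsilon$ with $\tilde O(|\mathcal A||\mathcal O||B|^2L^3/\epsilon^2)$ simulator calls, where $L$ is the horizon counted in macro-actions. We also prove that every planner needs $\tilde\Omega((|\mathcal A|+|\mathcal O|)|B|^2L^3/\epsilon^2)$ calls in the worst case. This lower bound assumes at least two actions and four observations, small $\epsilon$, and $L$ between a polylogarithmic threshold and a small multiple of $|B|$. In that range, the dependence on $L$, $|B|$ and $\epsilon$ is optimal up to logarithms.

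## 1 Introduction

A partially observable Markov decision process (POMDP) with a large state space is often available only as a simulator. A planner can then draw states from a belief and try out actions, but it cannot compute beliefs exactly or compare them. Monte Carlo Value Iteration (MCVI) [5] works under this restriction. It builds a policy graph by repeated backups at a finite set $B$ of beliefs, and estimates every value by simulation.

Lim, Hsu and Lee [16] extended MCVI to macro-actions in order to handle long horizons. Their main result, Theorem 4, concerns the value function $V_m$ obtained after $m$ sweeps over $B$ with $N$ samples per backup. With probability at least $1-\tau$, every $b\in B$ satisfies

$$
|V^*(b)-V_m(b)|\le \frac{2R_{\max}}{(1-\gamma)^2}\sqrt{\frac{2\big(|\mathcal O|\ln(|B|m)+\ln(2|\mathcal A|)+\ln(|B|m/\tau)\big)}{N}}+\frac{2R_{\max}\delta_B}{(1-\gamma)^2}+\frac{2\gamma^mR_{\max}}{1-\gamma}, \tag{1}
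$$

where $\delta_B$ is the $L_1$ covering radius of $B$ in the belief space. The first term charges each backup its full sampling error, and further sweeps never reduce it. The bound also does not improve when macro-actions get longer.

In this work, we replace the greedy choice in a backup by a random choice that takes earlier sweeps into account. We call the result *Averaged-MCVI*. Averaging over a window of $W$ sweeps has the effect of multiplying $N$ by $W$ (Theorem 1). The case $W=1$ already implies the bound (1), and a window as long as the horizon improves the first term by the square root of the horizon. The algorithm uses the same simulator as Macro-MCVI and still builds a deterministic policy graph.

We then show that the resulting dependence on the horizon is the best possible, up to logarithms, for closed belief sets in the parameter range of Theorem 2. This holds against all planners, including those that inspect and reuse simulator states. When the number of macro-actions or of observations is fixed, the upper and lower bounds agree in all remaining parameters.

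## 2 Related Works

The covering term in (1) goes back to point-based value iteration [19]. It is known that covering the reachable beliefs is enough [10], and that long actions strengthen the contraction of value iteration [17]. We use both observations. MCVI has also been extended to continuous observations [4], and policy graphs can be built by Monte Carlo graph search [20]. Policy search by dynamic programming [3] similarly builds a policy backwards by rollouts from fixed state distributions.

Soft updates average out sampling errors in dynamic policy programming [1]. The closest POMDP result is that of Kim and Kurniawati [12], whose error bound on a belief cover decreases with the number of iterations. The scheme they analyze projects the exact successor belief onto the cover, an operation that MCVI does not have. Theorem 2 shows that this difference changes the cost of planning. Entropy-regularized point-based backups have been studied for robustness [7]. Our selection rule is the fixed-share update of Herbster and Warmuth [9], with one learner per belief as in online MDPs [8]. Each learner sees the current samples before choosing, in the spirit of "be the leader" [11].

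For finite MDPs with a generative model, the optimal horizon dependence is known [2, 14]. Lower bounds for general policy classes with reset distributions appear in [13, 15]. Our construction borrows combination locks and randomly encoded states from that literature, and stores future randomness in the state as in PEGASUS [18]. Trading many weak queries for one strong query is an idea from query complexity [6]. We are not aware of earlier matching bounds on the horizon cost in the setting of MCVI.

## 3 Planning with a Simulator

### 3.1 The Semi-Markov Model

We use the partially observable semi-Markov decision process (POSMDP) of [16]. The state space $S$ may be infinite. The macro-action set $\mathcal A$ and the observation set $\mathcal O$ are finite. Executing $a$ in state $s$ produces a next state $s'$, an observation $o$, a duration $k\ge1$ and a reward $r=\sum_{t<k}\gamma^tr_t$, where $|r_t|\le R_{\max}$. Their joint law depends only on $(s,a)$, and the agent sees only $o$.

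Let $\beta\in(0,\gamma]$ satisfy $\mathrm E[\gamma^k\mid s,a]\le\beta$ for all $s,a$, and put

$$V_{\max}=\frac{R_{\max}}{1-\gamma},\qquad L=\frac1{1-\beta}.$$

Thus $L$ is the horizon counted in macro-actions. The choice $\beta=\gamma$ is always valid.

For $s\sim b$, let $R(b,a)=\mathrm E[r]$, and define the discounted observation weight and the reweighted successor belief by

$$w(o|b,a)=\mathrm E[\gamma^k\mathbf 1\{o\text{ is observed}\}],\qquad b^{a,o}(\cdot)=\frac{\mathrm E[\gamma^k\mathbf 1\{o\text{ is observed},\ s'\in\cdot\}]}{w(o|b,a)}.$$

Observations of zero weight are omitted throughout. Note that $\sum_o w(o|b,a)\le\beta$.

A policy $\pi$ maps histories to macro-actions, possibly at random. Let $\alpha_\pi(s)$ be its expected return from $s$, write $\langle\alpha,b\rangle=\int\alpha\,db$, and set $V^*(b)=\sup_\pi\langle\alpha_\pi,b\rangle$. Splitting a policy into its first action and one continuation per observation gives the Bellman equation

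$$V^*(b)=\max_a\Big\{R(b,a)+\sum_o w(o|b,a)V^*(b^{a,o})\Big\}. \tag{2}$$

Every return, truncated or not, lies in $[-V_{\max},V_{\max}]$. Hence the corresponding linear value functions, and also $V^*$, are $V_{\max}$-Lipschitz in the $L_1$ norm.

### 3.2 Belief Sets and Simulator Calls

As in (1), a finite set $B$ of beliefs is given. Define

$$\delta=\max_{b\in B,\,a,\,o}\ \min_{v\in B}\|b^{a,o}-v\|_1 .$$

Clearly $\delta\le\delta_B$. We call $B$ *closed* if $\delta=0$.

A *planner* knows $S,\mathcal A,\mathcal O,\gamma,\beta,R_{\max}$ and an index set for $B$. It learns everything else through *calls*. A call either draws a state from a chosen $b\in B$, or returns a sample of $(s',o,k,r)$ for a chosen state and macro-action. The planner is not told which element of $B$ is closest to $b^{a,o}$.

## 4 Monte Carlo Value Iteration with Averaged Backups

Our policy graph has a node $(j,b)$ for each sweep $j=1,\dots,m$ and each $b\in B$. All symbols $(0,b)$ denote one default node, which repeats an arbitrary macro-action forever. Node $(j,b)$ is specified by a *plan*

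$$z=(a,\sigma)\in\mathcal Z=\mathcal A\times B^{\mathcal O}.$$

The node executes $a$ and, on observing $o$, passes control to $(j-1,\sigma(o))$.

Let $\alpha_{j,b}(s)$ be the expected return from node $(j,b)$ and state $s$. Let $\bar\alpha_{j,b}(s)$ be the part earned by the first $j$ macro-actions. Then $\bar\alpha_{0,b}=0$ and

$$|\alpha_{j,b}(s)-\bar\alpha_{j,b}(s)|\le\beta^jV_{\max}. \tag{3}$$

As in [16], $V_m(b)$ is the largest value at $b$ of any node in the graph.

### 4.1 Averaged-Backup

Fix $b\in B$. In sweep $j$, the truncated value of a plan is

$$g_j(a,\sigma)=R(b,a)+\sum_o w(o|b,a)\,\langle\bar\alpha_{j-1,\sigma(o)},b^{a,o}\rangle. \tag{4}$$

MC-backup estimates such values and takes the maximizer. Algorithm 1 instead maintains a distribution over plans, separately for each $b$, starting from the uniform distribution $p_0^+$. Its parameters are an integer window $W\ge1$ and a rate $\lambda>0$.

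---

**Algorithm 1** Averaged-Backup at belief $b$ in sweep $j$.

1. Set $D_j(a,o,v)\leftarrow0$ for all $a\in\mathcal A$, $o\in\mathcal O$, $v\in B$.
2. For each $a\in\mathcal A$, repeat the following $N$ times independently.
   - Draw $s\sim b$ and simulate $a$ to obtain $(s',o,k,r)$.
   - For each $v\in B$, run the graph for $j-1$ macro-actions from node $(j-1,v)$ and state $s'$. With $Y$ the discounted return, add $(r+\gamma^kY)/N$ to $D_j(a,o,v)$.
3. Define $\hat g_j(a,\sigma)=\sum_oD_j(a,o,\sigma(o))$.
4. Set $p_j(z)\leftarrow(1-1/W)\,p_{j-1}^+(z)+1/(W|\mathcal Z|)$.
5. Set $p_j^+(z)\leftarrow p_j(z)e^{\lambda\hat g_j(z)}/Z_j$, where $Z_j$ is the normalizer.
6. Draw $z_j\sim p_j^+$ and create node $(j,b)$ with plan $z_j$.

---

The functions $g_j$ depend on all earlier choices, and $z_j$ is correlated with the noise in $\hat g_j$. Even so, over each window the chosen plans do almost as well as any fixed plan. All proofs are in the supplementary material at the end of the paper.

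**Lemma 1** *Fix $b\in B$, a plan $z^*$, a set $I$ of $W$ consecutive sweeps, and $\tau'\in(0,1)$. With probability at least $1-\tau'$,*

$$\sum_{j\in I}\big(g_j(z^*)-g_j(z_j)\big)\le\frac{\ln(|\mathcal Z|W^2/\tau')}{\lambda}+\frac{2\lambda V_{\max}^2W}{N}.$$

Competing with a fixed plan turns out to be enough. The plan we compare with takes an optimal action and sends each observation to the element of $B$ nearest to the successor belief. The algorithm does not know this plan, but it is the same in every sweep.

**Theorem 1** *Let $1\le W\le m$ and $\tau\in(0,1)$, and put*

$$\Lambda=|\mathcal O|\ln|B|+\ln|\mathcal A|+\ln(|B|mW^2/\tau),\qquad \lambda=\frac1{V_{\max}}\sqrt{\frac{N\Lambda}{2W}}.$$

*Run Algorithm 1 at every $b\in B$ in sweeps $j=1,\dots,m$. With probability at least $1-\tau$, every $b\in B$ satisfies*

$$0\le V^*(b)-V_m(b)\le 2V_{\max}L\sqrt{\frac{2\Lambda}{NW}}+2V_{\max}L\,\delta+\Big(3-\frac1W\Big)V_{\max}\,\beta^{\,m-W+1}. \tag{5}$$

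*On the same event, the bound also holds for the policy $\pi_b$ that starts at a uniformly random one of the nodes $(m-W+1,b),\dots,(m,b)$.*

With $W=1$, each term of (5) is at most the corresponding term of (1). With $W=\lfloor L\rfloor\le m$, the last term is at most $3eV_{\max}\beta^m$, and the sampling term is at most

$$\frac{4R_{\max}}{(1-\gamma)\sqrt{1-\beta}}\sqrt{\frac{\Lambda}{N}}\ \le\ \frac{4R_{\max}}{(1-\gamma)^{3/2}}\sqrt{\frac{\Lambda}{N}}.$$

With $W=\lceil m/2\rceil$, the first and last terms both tend to zero as $m$ grows, even for $N=1$.

### 4.2 Implementation and Cost

The set $\mathcal Z$ is never enumerated. By induction, $p_j^+$ is a nonnegative combination of the $j$ functions $\exp(\lambda\sum_{l=i}^j\hat g_l)$, $1\le i\le j$. For fixed $i$ and $a$, such a function factors over observations, and its sum over $\sigma$ is

$$\prod_o\sum_v\exp\Big(\lambda\sum_{l=i}^jD_l(a,o,v)\Big).$$

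We can therefore draw $(i,a)$ first and then draw each $\sigma(o)$ independently. This takes $O(j|\mathcal A||\mathcal O||B|)$ arithmetic operations, the same order as the maximization in MC-backup.

**Corollary 1** *Let $\epsilon,\tau\in(0,1)$. Choose $W=\lceil L\ln(6/\epsilon)\rceil$, $m=2W$ and $N=\lceil32L^2\Lambda/(W\epsilon^2)\rceil$. Averaged-MCVI makes*

$$O\Big(\frac{|\mathcal A||B|^2L^3\Lambda\ln(6/\epsilon)}{\epsilon^2}\Big)=\tilde O\Big(\frac{|\mathcal A||\mathcal O||B|^2L^3}{\epsilon^2}\Big)$$

*calls. With probability at least $1-\tau$, for every $b\in B$, the value of $\pi_b$ at $b$ is at least $V^*(b)-(\epsilon+2L\delta)V_{\max}$.*

For comparison, take actions of unit length, so that $L=1/(1-\gamma)$. Bound (1) asks for about $L$ sweeps and $N\approx|\mathcal O|L^2/\epsilon^2$. Each sample is followed by rollouts of length about $L$ from about $|B|L$ nodes. The total is $\tilde O(|\mathcal A||\mathcal O||B|^2L^5/\epsilon^2)$ calls. Rolling out only from the latest layer saves one factor of $L$, and averaging saves the second.

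## 5 Lower Bound

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $A\ge2$, $O\ge4$, $n\ge1$ and $k_0\ge1$ be integers, let $\gamma\in(0,1)$, and let $0<\epsilon\le1/400$. Put $L=1/(1-\gamma^{k_0})$ and $\Gamma=\ln(AOn/\epsilon)$, and assume*

$$C\,\Gamma^2\le L\le n/C.$$

*Consider all finite-state POSMDPs with $A$ macro-actions of duration $k_0$ and $O$ observations, each given with a closed set $B$ of at most $n$ beliefs and a start belief $b_0\in B$. Suppose that on each of them a planner returns, with probability at least $2/3$, a policy whose value at $b_0$ is at least $V^*(b_0)-\epsilon V_{\max}$. Then its worst-case number of calls is at least*

$$\frac{(A+O)\,n^2L^3}{C\,\epsilon^2\,\Gamma^4}. \tag{6}$$

The returned policy may be randomized and may use unlimited memory.

### 5.1 Construction

The hard instance is a quiz with a secret answer key. After the first wrong answer, the chance of winning slowly declines. A good policy must answer correctly, but postponing the first mistake by one question changes the chance of winning very little.

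Let $T$ be the integer part of (6). Let $K=2^d$ be the largest power of two not exceeding $n/16$, and put

$$J=2\lfloor(O-2)/2\rfloor,\qquad \rho=2d+1,\qquad \ell=\lceil L\rceil,\qquad \eta=100\epsilon\le\tfrac14 .$$

The actions are $0,\dots,A-1$. The observations used are the symbols $0,\dots,J-1$, *win* and *lose*. A *step* is one macro-action.

**Rounds.** The quiz proceeds in rounds of $\rho$ steps. In the first $d$ steps, the parities of the observations spell a string $x\in\{0,1\}^d$. The middle step has an action $a$ and an observation $o$. In the last $d$ steps, the parities of the actions spell a string $x'\in\{0,1\}^d$.

If $O\ge A$, the round's *question* is $(x,o)$ and its *answer* is $x'$. Otherwise the question is $x$ and the answer is $(a,x')$. The numbers $Q$ of questions and $M$ of answers satisfy

$$Q,M\ge K,\qquad QM\ge K^2(A+O)/6 .$$

The *key* is a map $f$ from questions to answers.

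**Modes.** Progress is recorded by a mode.

- A *listening* mode stores the part of $x$ heard so far, of length $0$ to $d$.
- An *answering* mode stores the nonempty string of correct bits that remain to be entered. The middle step loads this string from $f$. Entering the last bit correctly starts a new round.
- The *failed* modes are $F_0,\dots,F_{\ell+d}$. An action that departs from the correct answer, with $i$ steps of the round remaining after it, leads to $F_{\ell+i}$. Every action leads from $F_i$ to $F_{\max(i-1,0)}$.
- The modes *win* and *lose* are absorbing and emit their own names.

The reward is $R_{\max}$ per primitive time step in *win*, and zero elsewhere. There are $4K+\ell+d\le n$ modes.

**Exits.** The *bias* $\theta$ equals $\eta$ in listening and answering modes, and $\eta\min(i,\ell)/\ell$ in $F_i$. A step from any of these modes exits to *win* with probability $(\frac12+\theta)/L$ and to *lose* with probability $(\frac12-\theta)/L$. The exit is observed. Otherwise the mode changes as described above.

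**Tape.** A state consists of a mode and a tape of $T$ symbols. Each step removes the first symbol and appends a fresh uniform one. Until an exit occurs, the removed symbol is the observation. A planner therefore cannot obtain a different question by simulating the same state again.

For each mode, $B$ contains the belief with that mode and a uniform tape. The next mode is determined by the mode, action and observation, and the new tape is again uniform. Hence $B$ is closed. The belief $b_0$ corresponds to the beginning of a round.

### 5.2 Consequences

In the range of Theorem 2, the upper and lower bounds differ by a factor of $\min(|\mathcal A|,|\mathcal O|)$ and logarithms. With a fixed number of macro-actions, the worst-case cost of planning on a closed set is therefore

$$\tilde\Theta\big(|\mathcal O||B|^2L^3/\epsilon^2\big).$$

Suppose instead that actions have unit length and the successor map on a closed set $B$ is supplied to the planner. The problem is then an MDP with $|B|$ states and a generative model, for which $\tilde O(|\mathcal A||B|L/\epsilon^2)$ calls give error $\epsilon V_{\max}$ [2, 14]. Not knowing the belief update thus raises the horizon exponent from one to three.

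## 6 Conclusions

Averaging across sweeps improves the error bound of Macro-MCVI without changing its simulator access or its policy representation. On closed belief sets, in the range of Theorem 2, the resulting cost is optimal up to logarithms in the horizon, the number of beliefs and the accuracy.

The gap between $|\mathcal A||\mathcal O|$ and $|\mathcal A|+|\mathcal O|$ remains open. The lower bound concerns closed sets, and does not address sets that finely cover the whole belief space. Like (1), our guarantees assume that $B$ is given with exact samplers, so they do not cover the heuristics used to grow $B$ in practice. We have not evaluated the algorithm experimentally.

---

# Supplementary Material

## A Proofs for Section 4

**Proof of Lemma 1.** Condition on everything that happened before sweep $j$, which fixes $p_j$ and $g_j$. For each plan $z$, the estimate $\hat g_j(z)$ is an average of $N$ independent variables in $[-V_{\max},V_{\max}]$ with mean $g_j(z)$. Write $\xi_j=\hat g_j-g_j$. Hoeffding's lemma gives $\mathrm Ee^{t\xi_j(z)}\le e^{t^2V_{\max}^2/(2N)}$ for all real $t$. By Cauchy–Schwarz,

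$$\mathrm E\,e^{\lambda(\xi_j(z)-\xi_j(z^*))}\le e^{2\lambda^2V_{\max}^2/N}.$$

Define $\Phi_j=Z_j\exp(-\lambda g_j(z_j)-\lambda\xi_j(z^*))$. Averaging over $z_j\sim p_j^+$ with the samples held fixed cancels the normalizer:

$$\sum_z\frac{p_j(z)e^{\lambda\hat g_j(z)}}{Z_j}\,Z_j\,e^{-\lambda g_j(z)-\lambda\xi_j(z^*)}=\sum_zp_j(z)\,e^{\lambda(\xi_j(z)-\xi_j(z^*))}.$$

So the conditional mean of $\Phi_j$ given the earlier sweeps is at most $e^{2\lambda^2V_{\max}^2/N}$. Markov's inequality applied to $\prod_{j\in I}\Phi_j$ shows that, with probability at least $1-\tau'$,

$$\sum_{j\in I}\ln\Phi_j\le\frac{2\lambda^2V_{\max}^2W}{N}+\ln\frac1{\tau'}. \tag{7}$$

Next, $Z_j=e^{\lambda\hat g_j(z^*)}p_j(z^*)/p_j^+(z^*)$. For the first sweep of $I$, use $p_j(z^*)\ge1/(W|\mathcal Z|)$. For the others, use $p_j(z^*)\ge(1-1/W)p_{j-1}^+(z^*)$. The product telescopes, and its final denominator is at most one. The $W-1$ factors $1-1/W$ have product at least $1/W$ by Bernoulli's inequality. Hence

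$$\prod_{j\in I}Z_j\ge\frac{1}{W^2|\mathcal Z|}\exp\Big(\lambda\sum_{j\in I}\hat g_j(z^*)\Big).$$

The left side of (7) is therefore at least $\lambda\sum_{j\in I}(g_j(z^*)-g_j(z_j))-\ln(W^2|\mathcal Z|)$. Rearranging proves the lemma. ∎

**Proof of Theorem 1.** For each $b\in B$, choose $a_b$ attaining the maximum in (2). Choose $\sigma_b(o)\in B$ within distance $\delta$ of $b^{a_b,o}$, arbitrarily for observations of zero weight. The plan $z_b^*=(a_b,\sigma_b)$ is not random.

Apply Lemma 1 with $\tau'=\tau/(|B|m)$ to every belief and every window. With probability at least $1-\tau$, each window average of $g_j(z_b^*)-g_j(z_j)$ is at most

$$\Delta=2V_{\max}\sqrt{2\Lambda/(NW)}.$$

Assume this event. Let $e_j(b)=V^*(b)-\langle\bar\alpha_{j,b},b\rangle$, which equals $V^*(b)-g_j(z_j)$ for $j\ge1$. By (2), (4) and the Lipschitz property,

$$
\begin{aligned}
V^*(b)-g_j(z_b^*)&=\sum_ow(o|b,a_b)\Big[V^*(b^{a_b,o})-\langle\bar\alpha_{j-1,\sigma_b(o)},b^{a_b,o}\rangle\Big]\\
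&\le\sum_ow(o|b,a_b)\,e_{j-1}(\sigma_b(o))+2V_{\max}\delta .
\end{aligned}
$$

Put $\bar e_i=W^{-1}\sum_{j=i}^{i+W-1}e_j$. The weights and the map $\sigma_b$ do not depend on $j$. We can thus average over a window and obtain, for $1\le i\le m-W+1$,

$$\bar e_i(b)\le\sum_ow(o|b,a_b)\,\bar e_{i-1}(\sigma_b(o))+2V_{\max}\delta+\Delta .$$

Consequently $E_i=\max\{0,\max_b\bar e_i(b)\}$ satisfies $E_i\le\beta E_{i-1}+2V_{\max}\delta+\Delta$. Since $e_0\le V_{\max}$ and $e_j\le2V_{\max}$, we have $E_0\le(2-1/W)V_{\max}$. Therefore

$$E_{m-W+1}\le L(\Delta+2V_{\max}\delta)+(2-1/W)V_{\max}\beta^{m-W+1}.$$

By (3), replacing truncated values by true values in the last window costs at most $V_{\max}\beta^{m-W+1}$. This proves the bound for $\pi_b$. Finally, $V_m(b)$ lies between the value of $\pi_b$ and $V^*(b)$. ∎

**Proof of Corollary 1.** The choice of $N$ makes the first term of (5) at most $\epsilon V_{\max}/2$. The last term is at most $3e^{-W/L}V_{\max}\le\epsilon V_{\max}/2$. The number of calls is

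$$\sum_{j=1}^m|B||\mathcal A|N\big(2+|B|(j-1)\big)\le2|\mathcal A||B|^2Nm^2,$$

and $Nm^2\le128\,WL^2\Lambda/\epsilon^2+4W^2$. ∎

## B Proof of Theorem 2

Suppose that a planner succeeds using at most $T$ calls. Put $\beta=\gamma^{k_0}=1-1/L$ and

$$h=\lceil\log_2(64T^2n)\rceil,\qquad \kappa=\frac{24\eta^2h^2\rho^2}{L^3},\qquad c=10^{-4},\qquad u=\lfloor c/\kappa\rfloor .$$

We have $T\ge1$ and $\ln T\le5\Gamma$. Hence $h$ and $\rho$ are at most a constant multiple of $\Gamma$, with a constant independent of $C$. For sufficiently large $C$, the hypotheses give

$$Q,M\ge\max(10^4,16h),\qquad L\ge2\rho+6,\qquad u\ge1,\qquad T\le c\,QMu. \tag{8}$$

The last inequality uses $u\ge c/(2\kappa)$, $K>n/32$ and $QM\ge K^2(A+O)/6$.

Draw the key $f$ uniformly at random. We show that a successful planner recovers much of the key. We then compare the simulator with one under which this is exponentially unlikely.

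### B.1 Hiding the states

Call a planner *opaque* if it uses states only by passing previously returned ones back to the simulator. We may assume that the planner is opaque and succeeds with probability at least $0.65$.

To see this, attach to each state a tag that is uniform on $\{1,\dots,\Theta\}$ under every belief and is redrawn at every step. Let $S_0$ be the set of tagged states. Embed it in $\{1,\dots,\Theta|S_0|\}$ by a uniformly random injection. Make the unused labels absorbing, with zero reward and observation *lose*. This preserves closedness and all policy values.

An opaque planner can imitate the given one. It shows that planner a fresh uniformly random label for each returned state, and treats every other label as unused. If the injection is sampled as it is needed, the imitation is exact unless a tag repeats or the planner guesses a used label that has not been returned. These events have total probability at most

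$$\frac{T^2}{\Theta}+\frac{T|S_0|}{\Theta|S_0|-2T},$$

which is below $0.01$ for large $\Theta$.

### B.2 A good policy reveals the key

The exit time is geometric and independent of the progress of the quiz. Let $\theta_t$ be the bias after $t$ steps of a policy when exits are suppressed. The policy's value at $b_0$ is

$$\frac{V_{\max}}L\sum_{t\ge0}\beta^{2t+1}\big(\tfrac12+\mathrm E\theta_t\big).$$

A policy that knows $f$ keeps $\theta_t=\eta$. If the first answer is wrong, then $\theta_t=0$ for all $t\ge\rho+\ell$. A policy whose first answer is wrong with probability $p$ therefore loses at least

$$p\,\eta V_{\max}\frac{\beta^{2(\rho+\ell)+1}}{1+\beta}\ge\frac{p\,\eta V_{\max}}{2e^3}.$$

Here we used $2(\rho+\ell)+1\le3(L-1)$ and $\beta^{L-1}\ge1/e$. Since $\eta=100\epsilon$, a loss of at most $\epsilon V_{\max}$ implies $p<1/2$.

For each question $q$, independently draw a guess $\hat f(q)$ from the returned policy's first-round answer distribution given $q$. This requires no access to $f$, because observations before an exit are independent and uniform. When $p<1/2$, Hoeffding's inequality shows that at least $Q/4$ guesses are correct with probability at least $1-e^{-Q/8}$. Thus

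$$\Pr(\text{at least }Q/4\text{ guesses are correct})\ge0.6. \tag{9}$$

### B.3 Paths and blocks

Every returned state has a *path*: a root drawn from some belief, followed by the steps leading to the state. Paths have fewer than $T$ steps, so appended symbols are never seen. We may therefore draw in advance one independent infinite tape for each pair of a call number and a belief. There are at most $Tn$ tapes.

For a listening or answering root, divide the steps into rounds $0,1,2,\dots$ by counting, whether or not a mistake has occurred. Round 0 is the one in progress at the root. The root and its tape determine the questions, and those of rounds $1,2,\dots$ are independent and uniform.

The following calls are *plain*, meaning that their replies can be generated without $f$:

- draws from a belief;
- steps from *win* or *lose*;
- steps on a path with a failed root;
- steps on a path with an answering root whose round 0 has been completed incorrectly.

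For any other call, list the question–answer pairs of the completed rounds on its path, omitting round 0 if the root is answering. By construction, the bias is

$$\theta=\eta\max(0,1-t/\ell), \tag{10}$$

where $t$ counts the steps since the end of the first listed round with a wrong answer, and $t=0$ if there is none.

Group rounds $0,\dots,h$ into one *block*, and the later rounds into consecutive blocks of $h$. A block is identified by its tape and its position. Only the first $T$ blocks on each tape can matter, so we consider at most $T^2n$ blocks.

Let $\mathcal E$ be the event that, for each $1\le j\le Q/(16h)$, any $j$ of these blocks contain at least $jh/2$ distinct questions. If a fixed family of $j$ blocks violates this, more than half of its $jh$ independent questions repeat an earlier one. That has probability at most $2^{jh}(jh/Q)^{jh/2}\le2^{-jh}$. Hence

$$\Pr(\mathcal E^c)\le\sum_{j\ge1}(T^2n2^{-h})^j\le1/63. \tag{11}$$

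### B.4 A second simulator

A referee follows the interaction. It keeps a set $U$ of solved questions, initially empty, together with their answers. It also keeps a counter for each question–answer pair. A pair is *confirmed* if its question is in $U$ and its answer is the recorded one. Before the reply to each non-plain call, the referee does the following.

1. It processes the completed blocks of the path in order. Let $G$ be the set of the block's questions outside $U$.
   - If $|G|\le h/4$, it *looks up* $f$ on $G$ and adds $G$ to $U$.
   - Otherwise it makes a *block test*. For each question in $G$ it takes the first answer given in the block, and asks whether all these answers are correct. If so, it adds $G$ to $U$.

   It stops at the first block that still contains an unconfirmed pair. This is the *current block*. If it never stops, the current block is the unfinished one.

2. It finds the first unconfirmed listed pair $(q,y)$ in the current block. If there is none, it sets $\tilde\theta=\eta$. Otherwise it computes $\tilde\theta$ from (10) as if this pair were the first wrong one, and increments the pair's counter. If the counter has just reached $u$ and $q\notin U$, it makes a *single test* of $f(q)=y$, and adds $q$ to $U$ on success.

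After the planner finishes, the referee makes a single test of $(q,\hat f(q))$ for every $q\notin U$. In total there are at most $T^2$ block tests. By (8), the number of single tests is at most

$$T_1=\lfloor T/u\rfloor+Q\le2cQM.$$

Let $P$ be the joint law of the key, the tapes, the interaction and the guesses. Let $\tilde P$ be the corresponding law when non-plain calls are answered with $\tilde\theta$ in place of $\theta$.

**Lemma 2** $\ \mathrm{KL}(P\,\|\,\tilde P)\le cQ$.

*Proof.* All pairs before the one selected in step 2 are correct. So $\theta\ne\tilde\theta$ is possible only if the selected pair is correct and its question is unsolved. This happens at most $u$ times per question, since the single test then solves it.

A completed current block contains a wrong answer: either its block test failed, or all its questions are solved and one pair disagrees with the key. Thus the first wrong pair lies in the current block, or else that block is unfinished and no listed pair is wrong. In both cases, the true and pretended values of $t$ differ by at most $(h+1)\rho$. Therefore $|\theta-\tilde\theta|\le2\eta h\rho/L$.

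The divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. Both simulators exit with probability $1/L$, and $0\le\tilde\theta\le1/4$. One reply therefore contributes at most

$$\frac{(\theta-\tilde\theta)^2}{L(1/4-\tilde\theta^2)}\le\frac{6(\theta-\tilde\theta)^2}{L}\le\kappa .$$

The chain rule gives $\mathrm{KL}(P\|\tilde P)\le Qu\kappa\le cQ$. ∎

Let $X$ be the number of questions added to $U$ by tests, as opposed to look-ups.

**Lemma 3** $\ P(X\ge Q/128)\ge1/2$.

*Proof.* By (9) and (11), with probability at least $1/2$ the event $\mathcal E$ holds and the final set $U$ has at least $Q/4$ elements. Assume both, and let $j_0=\lfloor Q/(16h)\rfloor\ge Q/(32h)$.

Each block causes at most one nonempty look-up, after which all its questions are in $U$. If fewer than $j_0$ blocks do so, then $X\ge Q/4-j_0h/4\ge Q/128$. Otherwise, consider the moment just after the $j_0$-th such look-up. By $\mathcal E$, the set $U$ then has at least $j_0h/2$ elements, of which at most $j_0h/4$ came from look-ups. Hence $X\ge j_0h/4\ge Q/128$. ∎

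**Lemma 4** $\ \tilde P(X\ge Q/128)\le e^{-Q/200}$.

*Proof.* Under $\tilde P$, the process accesses $f$ only through tests and look-ups. Fix the tapes and all random numbers used for the planner, the replies and the guesses. Only $f$ remains random.

The *pattern* of a run is the pair of sets $I_1\subseteq\{1,\dots,T_1\}$ and $I_2\subseteq\{1,\dots,T^2\}$ that number its successful single tests and block tests. Fix a pattern. Consider the *forced run*, in which test outcomes are dictated by the pattern without consulting $f$, and the proposed answers are recorded on each declared success.

In the forced run, a question enters $U$ at most once, and its value under $f$ has not been consulted before then. Reveal that value when the question enters. Given the past, a declared success on $i$ questions is then truly correct with probability $M^{-i}$. Consequently the product, over all declared successes, of $M^i\mathbf 1\{\text{the success is truly correct}\}$ has mean one.

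If the actual run has this pattern, it coincides with the forced run and every declared success is correct. Hence

$$\tilde{\mathrm E}\big[M^X\mathbf 1\{\text{the pattern is }(I_1,I_2)\}\big]\le1 .$$

On this event, $X\ge|I_1|+|I_2|h/4$. Write $e^X=M^X(e/M)^X$ and sum over patterns:

$$\tilde{\mathrm E}\,e^X\le(1+e/M)^{T_1}\big(1+(e/M)^{h/4}\big)^{T^2}\le\exp\big(eT_1/M+T^22^{-h}\big)\le e^{6cQ+1}.$$

The middle inequality uses $M\ge16e$. Markov's inequality now bounds the probability by $\exp(6cQ+1-Q/128)$, which is at most $e^{-Q/200}$ because $Q\ge10^4$. ∎

### B.5 Completing the proof

For every event $E$, the data-processing inequality gives

$$\mathrm{KL}(P\|\tilde P)\ge P(E)\ln\frac1{\tilde P(E)}-\ln2 .$$

Take $E=\{X\ge Q/128\}$. Lemmas 2–4 yield

$$10^{-4}Q\ \ge\ Q/400-\ln2,$$

which is false for $Q\ge10^4$. No planner therefore succeeds with at most $T$ calls, and Theorem 2 follows. ∎
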